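# A Sharp Tensor-Train Rank Threshold for Shapley–Taylor Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study determines how much Tensor Train (TT) rank is needed to carry an arbitrary table of Shapley–Taylor interactions. Hasegawa and Okada evaluate the order-$k$ table of an $n$-feature TT in parallel. Their processor lower bound appeals to the independence of the $\Theta(n^k)$ outputs, which holds for unrestricted value functions. We prove that, for every fixed $k\ge2$, independence within the TT class begins at rank $(c_k+o(1))\,n^{(k-1)/2}$, and we determine $c_k$. Below this rank, almost every table is unattainable, even as a limit. Above it, every table is attained exactly. For pairwise interactions the threshold is asymptotic to $\sqrt{n/2}$, whereas the previously available construction uses rank about $n/2$, which Banzhaf interactions do require. For $k\ge3$, the constant is strictly larger than parameter counting predicts.

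## 1. Introduction

An interaction index summarizes a set function with $2^n$ values by a much shorter table. The Shapley–Taylor Interaction Index (STII) of order $k$ [2] assigns one number to each set of at most $k$ features. Hasegawa and Okada [1] write this map as a tensor contraction and place its evaluation in $\mathrm{NC}^2$ when the value function is given in Tensor Train (TT) form.

They identify two limits of their approach. The first is that the $\Theta(n^k)$ outputs of a general value function are independent, from which they derive a processor lower bound. The second is that a TT of manageable rank must first be constructed. Both lead to the same question. At what TT rank do the outputs become independent, and what rank suffices to reproduce the interactions of every value function?

Every table belongs to a polynomial of degree at most $k$, so rank $O(n^{\lfloor k/2\rfloor})$ suffices. This bound looks optimal. For $k=2$, the interactions between the two halves of the features form an arbitrary $n/2\times n/2$ matrix, and only one bond joins the halves.

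We show that the bound is not optimal. The true threshold is $(c_k+o(1))\,n^{(k-1)/2}$, with
$$c_2=\tfrac1{\sqrt2},\qquad c_3=\tfrac12,\qquad c_4=\tfrac{\sqrt3}{8},\qquad c_5=\tfrac18 ,$$
and we give a formula for every $c_k$. The gain comes from the average over coalition sizes in STII, which can act as an additional bond between distant cores. For even $k$, the gain occurs exactly when the averaging measure of the index has infinite support.

## 2. Related Work

Owen [8] expressed the Shapley value as an integral along the diagonal of the multilinear extension. The Shapley interaction index [9] and STII [2] have analogous formulas. Marzouk, Bassan and Katz [3] proved that SHAP for TTs lies in $\mathrm{NC}^2$, and [1] extends their framework to STII. Heidari, Li and Rabusseau [4] extract interactions from a tensor network surrogate by interpolation on the diagonal, and Kim and Lee [7] apply TTs to faithful Shapley interactions. These works compute the table of a given game or surrogate. We ask which tables can occur.

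The closest results concern a single cut. Heidari and Rabusseau [5] bound the bond dimensions of a surrogate from below by cut ranks of the value tensor. Katar [6] determines the generic cut ranks of games of degree at most $k$. Maximized over cuts, these are $\Theta(n^{k/2})$ for even $k$ and asymptotic to $n^h/h!$ for $k=2h+1$. They are the best upper bounds for our problem that we know of, and we improve them by factors of order $\sqrt n$ and $2^h$, respectively.

Katar also shows that the unfolding rank of the full Shapley interaction index can exceed the cut rank by a factor linear in $n$. That result anticipates the gain used here, but it does not realize arbitrary tables. We know of no earlier matching bounds.

Several techniques below are classical. Matching a counting bound by a construction that wastes almost no capacity follows Lupanov [11]. The square-root splitting of indices is in the spirit of Paterson and Stockmeyer [12]. The sign-pattern argument goes back to Warren [13].

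## 3. Preliminaries

### 3.1 Notation

Fix $k\ge2$ and put
$$h=\lfloor k/2\rfloor,\qquad N=\sum_{j<h}\binom nj=O(n^{h-1}),\qquad \mathcal S_k=\{S\subseteq[n]:|S|\le k\}.$$
Implicit constants may depend on $k$ and on the index. For sets of integers, $A<B$ means that every element of $A$ is smaller than every element of $B$. The *middle elements* of a $k$-set are its $h$-th and $(h+1)$-th smallest elements if $k$ is even, and its median if $k$ is odd.

### 3.2 Value Functions and TT Rank

We identify a value function, or game, with its multilinear extension $f(x_1,\dots,x_n)$. We write $x_S=\prod_{i\in S}x_i$ and $\partial_S=\prod_{i\in S}\partial/\partial x_i$. Every game is a marginal value function in the sense of [1]: take the model $f$, the input $\mathbf 1$, and a background concentrated at $\mathbf 0$.

The rank of $f$ at cut $p$ is the least number of products $g(x_1,\dots,x_p)\,g'(x_{p+1},\dots,x_n)$ that sum to $f$. Its maximum over $p$ is the TT rank $\operatorname{rk}f$, which is subadditive. By [10, Theorem 2.1] and padding with zeros, $\operatorname{rk}f\le r$ if and only if
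$$f=u^\top G_1(x_1)\cdots G_n(x_n)\,v,\qquad G_i(x)=G_i^0+xG_i^1,\tag{1}$$
for real vectors $u,v$ and real $r\times r$ matrices $G_i^0,G_i^1$.

**Lemma 3.1 (Elementary rank bounds).**

(a) Let $j\in\{0,1,2\}$ and $\varnothing\ne W\subseteq[n]$. If $\deg f\le2h-1+j$ and every monomial of $f$ contains at least $j$ variables from $W$, then $\operatorname{rk}f\le2|W|^jN$.

(b) Deleting all monomials of degree below $k$ multiplies the rank by at most $k+1$.

### 3.3 Interaction Indices

We consider indices given by probability measures $\mu_0,\dots,\mu_k$ on $[0,1]$ that do not depend on $n$:
$$I_S(f)=\int\partial_Sf(t\mathbf 1)\,d\mu_{|S|}(t),\qquad S\in\mathcal S_k .$$
We write $\mu=\mu_k$ and call $(I_S(f))_{S\in\mathcal S_k}$ the *table* of $f$.

For STII, $\mu_j=\delta_0$ when $j<k$, so the lower-order entries are coefficients of $f$. Its top measure is $d\mu=k(1-t)^{k-1}dt$, since the STII weight of a coalition of size $j$ is
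$$\frac kn\binom{n-1}{j}^{-1}=\int_0^1 t^j(1-t)^{n-k-j}\,k(1-t)^{k-1}\,dt .$$
The Shapley interaction index uses Lebesgue measure, and the Banzhaf index uses $\delta_{1/2}$.

All these indices are *triangular*: adding a homogeneous polynomial of degree $j$ adds its coefficients to the entries of order $j$ and leaves higher orders unchanged. We can therefore correct a table from the top order downward.

## 4. Problem Formulation

### 4.1 Objective

The entries of the table are polynomials in the parameters of (1). Let $D(n,r)$ be the largest number of entries that are algebraically independent over $\mathbb R$. This number is nondecreasing in $r$. We study two thresholds:

- $r_{\rm ind}(n)$ is the least $r$ with $D(n,r)=|\mathcal S_k|$.
- $r_{\rm all}(n)$ is the least $r$ such that every real table belongs to a game of rank at most $r$.

Clearly $r_{\rm ind}\le r_{\rm all}$. If $r<r_{\rm ind}$, all attainable tables and their limits lie in an algebraic hypersurface. Almost every table is then missed by all $n!$ feature orders.

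### 4.2 The Rank Threshold

For $k=2h$ and a finite union of intervals $\Omega\subseteq[0,1]$, define
$$V(\Omega)=\iint_{x,y\in\Omega,\ x<y}\frac{x^{h-1}(1-y)^{h-1}}{(h-1)!^2}\,dx\,dy,\qquad \Delta(\rho)=\max_J\bigl(V(J)-\rho^2|J|\bigr).$$
Here $J$ ranges over closed subintervals of $[0,1]$, including points. Thus $\Delta$ is continuous and nonnegative. Set
$$c_{2h}=\sup_{|J|>0}\sqrt{V(J)/|J|},\qquad c_{2h+1}=\frac1{2^h\,h!}.$$

**Theorem 4.1 (Sharp threshold).** For STII of every fixed order $k\ge2$, both $r_{\rm ind}(n)$ and $r_{\rm all}(n)$ equal $(c_k+o(1))\,n^{(k-1)/2}$.

For $k=2$ we have $V(J)=|J|^2/2$, so $c_2^2=1/2$. For $k=4$, an interval of length $a$ and center $\frac12+e$ has $V(J)/|J|=a/8-a^2/12-e^2a/2$. The maximum is $3/64$, attained at $a=3/4$ and $e=0$.

A TT has about $nr^2$ parameters up to changes of basis, which suggests the constant $1/\sqrt{k!}$. This prediction fails for every $k\ge3$. For even $k\ge4$, we have $V([a,1])=1/k!-O(a^2)$, so $c_k^2>1/k!$. For odd $k$, we have $k!\,c_k^2=(2h+1)\binom{2h}h4^{-h}>1$.

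For even orders we can describe the whole transition and classify the indices.

**Theorem 4.2 (Dependence on the index).** Let $k$ be even.

(a) If $\mu$ has infinite support, both thresholds equal $(c_k+o(1))\,n^{(k-1)/2}$. Moreover, for $\rho>0$ and $r=(\rho+o(1))\,n^{(k-1)/2}$,
$$D(n,r)=\Bigl(\frac1{k!}-\Delta(\rho)+o(1)\Bigr)n^k .$$

(b) If $\mu$ has finite support, both thresholds are $\Theta(n^{k/2})$.

The next two statements cover smaller ranks and approximate tables.

**Corollary 4.3.** For STII, $D(n,r)=\Theta(\min\{nr^2,n^k\})$ uniformly in $n\ge k$ and $r\ge1$.

**Proposition 4.4 (Signs).** For every $\gamma>0$ there is $c>0$ with the following property. Give the $k$-sets independent uniform signs. With probability $1-o(1)$, no game of rank at most $c\,n^{(k-1)/2}/\sqrt{\log n}$, in any feature order, has entries of the given sign on a fraction $\frac12+\gamma$ of these sets.

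The remaining subsections state the main lemmas. Complete proofs of all statements are in the Appendix.

### 4.3 Structure of the Lower Bound

For even $k$, the limiting resource is the number of parameters in a window of consecutive cores.

**Lemma 4.5 (Window bound).** Let $k$ be even and $0\le p<p'\le n$. Among the order-$k$ entries whose two middle elements lie in $(p,p']$, at most $(p'-p)r^2+2(n+1)Nr$ are algebraically independent.

*Proof sketch.* Such a set has fewer than $h$ elements on each side of the window. The outside cores therefore affect its entry only through a short list of univariate polynomials. See Appendix A.2.

### 4.4 Structure of the Construction

The basic mechanism is visible for $k=2$. Let $\varphi_1,\dots,\varphi_q$ be orthonormal polynomials for $\mu$. Compute one copy on the first $q$ features $y$ and another on the last $q$ features $z$. The term $\varphi_a(y)\,x_ix_j\,\varphi_b(z)$ then contributes $\delta_{ab}$ to $I_{\{i,j\}}$. Hence $q$ features $i$ can share one bond coordinate, and the integral separates them. This gives rank $O(n/q+q)$.

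The sharp constant requires using almost every entry of the relevant cores. A *block system* consists of $K$ disjoint intervals of $[n]$ of a common length $m$, numbered from left to right. Let $W_0$ be the set of features outside the blocks. A $k$-set is a *transversal of type* $\beta\in\binom{[K]}k$ if it has one element in each block of $\beta$. An *assignment of load $T^2$* sends some of the types to one of their own middle elements, with at most $T^2$ types sent to any element of $[K]$.

**Lemma 4.6 (Storage).** Let $\mu$ have infinite support. Fix integers $K\ge k$ and $T\ge1$ and an assignment of load $T^2$. For large $n$ there is a block system with the following properties.

(a) $|W_0|=O_K(\sqrt n)$ for even $k$, and $|W_0|=O_K(1)$ for odd $k$.

(b) The entries of all transversals of assigned types can be prescribed arbitrarily at rank at most $(T+3+o(1))(n/K)^{(k-1)/2}$.

(c) For STII with $k$ odd, $K$ even and $T\ge(K/2)^h/h!$, the entries of all $2h$-sets disjoint from $W_0$ can be prescribed at the same time.

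*Proof sketch.* Each core is divided into $T^2$ tiles, with one tile for each type assigned to its block. The features in $W_0$ select a tile according to the value of $t$. See Appendix A.3.

**Lemma 4.7 (Remaining sets).** Suppose that $k$ is even and $\mu$ has infinite support, or that the index is STII. For the block systems of Lemma 4.6 and large $n$, every prescription of the order-$k$ entries that vanishes on the transversals is attained at rank $O(K^{-1/2}n^{(k-1)/2})$. The implicit constant does not depend on $K$.

*Proof sketch.* These sets form an $O(1/K)$ fraction of all $k$-sets, so the basic mechanism suffices. See Appendix A.4.

The last lemma explains why the two bounds meet: windows are the only obstruction to distributing the entries among the cores.

**Lemma 4.8 (Assignment).** If $k$ is even and $T\ge\rho K^{(k-1)/2}$ with $\rho>0$, some assignment of load $T^2$ omits at most $\Delta(\rho)K^k$ types.

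*Proof sketch.* Apply Hall's theorem, and use the fact that intervals maximize $V$ among sets of a given length. See Appendix A.5.

## 5. Discussion

Writing out the table costs $\Omega(n^k)$ operations at any rank, so the processor bound of [1] remains valid for explicit output. Its reading as a statement about independent quantities has a precise range. Within the TT class, the outputs are independent only when the cores in (1) already contain $\Omega(n^k)$ numbers. At smaller ranks the table has $\Theta(nr^2)$ degrees of freedom.

The results also delimit the preprocessing discussed in [1]. Every game has a surrogate of rank $(c_k+o(1))n^{(k-1)/2}$ with exactly the same STII table. No TT decomposition method can guarantee a smaller constant. Asking only for slightly more than half of the signs saves at most a factor $O(\sqrt{\log n})$.

The source attributes computational difficulty to the representation and not to the index. Theorem 4.2 shows that the required size of the representation does depend on the index. Pairwise Shapley and Shapley–Taylor tables need rank about $\sqrt{n/2}$, while pairwise Banzhaf tables need rank at least $\lfloor n/2\rfloor$.

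There are three limitations. First, the order $k$ is fixed. Second, the surrogates reproduce the table and need not approximate the values of the game. The sharp construction is an existence proof and gives no bound on conditioning. Third, for odd $k$ the sharp lower bound uses the entries of order $k-1$. We do not determine the constant when only the top order is prescribed.

## 6. Conclusion

For every fixed order, STII entries become independent, and all tables become attainable, at asymptotically the same TT rank $c_kn^{(k-1)/2}$. For even orders, this rank is set by the most heavily loaded window of cores. For odd orders, it is set by the central cut.

## Appendix

### A.1 Proof of Lemma 3.1

(a) For $j=0$, each monomial has at most $h-1$ variables on one side of any cut. Grouping the monomials by that part gives at most $2N$ products. For general $j$, write $f=\sum_Ux_Uf_U$ over the $j$-subsets $U\subseteq W$, where $\deg f_U\le2h-1$ and $f_U$ avoids the variables in $U$. Multiplication by $x_U$ does not increase the rank.

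(b) Suppose that $f=\sum_{a\le r}g_ag'_a$ at some cut. The part of degree below $k$ is $\sum_a\sum_{i<k}(g_a)_i\,(g'_a)_{<k-i}$, where the outer subscripts select degrees. This is a sum of $kr$ products. ∎

### A.2 Proof of Lemma 4.5

On a dense set of parameters, all matrices $G_i^0$ are invertible. Moving those of the window to the right by conjugation gives
$$f=L(x_1,\dots,x_p)\prod_{p<i\le p'}(I+x_iZ_i)\;R(x_{p'+1},\dots,x_n),$$
where $L$ is a row vector and $R$ is a column vector.

Let $S$ be as in the statement. Then $A=S\cap[p]$ and $B=S\setminus[p']$ have size at most $h-1$. The entry $I_S$ is therefore a fixed polynomial in the entries of the $Z_i$ and in the coefficients of
$$\partial_AL(t\mathbf 1),\qquad \partial_BR(t\mathbf 1),\qquad |A|,|B|\le h-1 .$$
There are at most $(p'-p)r^2+2(n+1)Nr$ such quantities. Any larger number of polynomials in them satisfies a nonzero polynomial relation. By density, the relation holds for all parameters. ∎

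### A.3 Proof of Lemma 4.6

The *lift* of a univariate polynomial to features $y_1,y_2,\dots$ replaces $t^j$ by $y_1\cdots y_j$. The lift has rank at most two and agrees with the polynomial on the diagonal.

**Lemma A.1 (Switch).** Let $E(t)$ and $\tilde E(t)$ be matrix polynomials of degree at most $q$ and sizes $w\times\sigma$ and $\sigma\times w$. Let $C$ be a constant $w\times w$ matrix, and let $\theta$ be a product of $q$ real affine functions. There is a matrix-valued TT on $3q$ features, with bonds at most $w+\sigma$, whose restriction to the diagonal is $E(t)\tilde E(t)+\theta(t)C$.

*Proof.* Let $E^{(j)}$ and $\tilde E^{(j)}$ be the coefficients of $t^j$. We act on pairs of row vectors $(v,u)\in\mathbb R^w\times\mathbb R^\sigma$, where $v$ is the input. Each occurrence of $y$ below is a new feature.

1. Set $u=vE^{(q)}$. For $j=q-1,\dots,0$, set $u\leftarrow yu+vE^{(j)}$.
2. Replace $v$ by $vC$ and multiply it by the $q$ factors of $\theta$, using one feature for each.
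3. Add $u\tilde E^{(0)}$ to $v$. For $j=1,\dots,q$, set $u\leftarrow yu$ and add $u\tilde E^{(j)}$ to $v$.

The final $v$ is the required output. ∎

We first prove (a) and (b).

**Layout.** Put $q=\binom Kk\lceil\sqrt n\,\rceil$ for even $k$, and $q=\binom Kk$ for odd $k$. Put $d=3q(K+1)+kK$. Place switches $\Pi_0,\dots,\Pi_K$, of $3q$ features each, before, between and after the blocks. Reserve $d+1$ further features at the right end. Take $m$ as large as possible, which leaves fewer than $K$ features unused. This proves (a).

Let $s=\lceil\sqrt m\,\rceil$ and
$$\sigma=s^{k-1}=(1+o(1))(n/K)^{(k-1)/2}.$$
Arrange the variables of block $b$ in an $s\times s$ matrix $Y_b$, padded with zeros. Define
$$M_b=\prod_{p\in\text{block }b}(I_{T\sigma}+x_pZ_p),\qquad Q_b=\begin{pmatrix}I_\sigma&I_{s^{k-2}}\otimes Y_b\\0&I_\sigma\end{pmatrix},\qquad P_b=M_b\oplus Q_b .$$
The matrices $Z_p$ will hold the data. The matrix $Q_b$ is a product of one unipotent factor per feature, so $P_b$ is a TT with bonds $w=(T+2)\sigma$.

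Divide each $T\sigma\times T\sigma$ matrix into $T^2$ tiles of size $\sigma\times\sigma$. Give each type assigned to $b$ its own tile position in block $b$. Put
$$g=e_1^\top\Pi_0P_1\Pi_1\cdots P_K\Pi_Ke_1 .$$

**Nodes.** Choose distinct nonzero reals $t_1,\dots,t_q$, and put $\theta(t)=\prod_i(1-t/t_i)$. Build $\Pi_b$ by Lemma A.1 from $E_b$, $\tilde E_b$, $\theta$ and $C_b$. For now, take $C_b=0$. By interpolation, we may require $E_b(0)=0$ and choose all values $E_b(t_i)$ and $\tilde E_b(t_i)$ freely.

Set every switch variable to $t_i$. Then $g$ is the product of an arbitrary row vector, the $\sigma\times\sigma$ matrices $\tilde E_{b-1}(t_i)P_bE_b(t_i)$, and an arbitrary column vector. Independently for each $b$ and $i$, this matrix can be made equal to $I_\sigma$, to $I_{s^{k-2}}\otimes Y_b$, or to any tile of $M_b$. It can also be multiplied on both sides by arbitrary constant matrices.

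**Addressing a tile.** We pad vectors with zeros to length $\sigma$. Let $\iota=\sum_{j\le s}e_j\otimes e_j$. For a row vector $v$ of length $\nu$,
$$(v\otimes\iota^\top)(I_{\nu s}\otimes Y_b)=v\otimes\operatorname{vec}(Y_b)^\top,\qquad (v\otimes e_\ell^\top)(I_\nu\otimes Y_b)=v\otimes e_\ell^\top Y_b ,$$
where $\operatorname{vec}$ lists all entries in a fixed order. Block $b$ can perform either operation whenever the result has length at most $\sigma$. The analogous identities for column vectors append $\operatorname{vec}(Y_b)$ or $Y_be_\ell$.

Let $k=2h$, and let the type $\beta=\{b_1<\dots<b_k\}$ be assigned to $b_h$. Devote one node to each pair $(\beta,\ell)$ with $\ell\in[s]$. At this node, the blocks outside $\beta$ act as the identity, and block $b_h$ supplies the tile of $\beta$. The other blocks of $\beta$ form the vectors
$$\alpha_\ell=e_\ell\otimes\operatorname{vec}(Y_{b_1})\otimes\dots\otimes\operatorname{vec}(Y_{b_{h-1}}),$$
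$$\alpha'_\ell=\operatorname{vec}(Y_{b_k})\otimes\dots\otimes\operatorname{vec}(Y_{b_{h+2}})\otimes Y_{b_{h+1}}e_\ell .$$
Both have length $s^{2h-1}=\sigma$, and at this node
$$g=\alpha_\ell^\top\operatorname{tile}_\beta(M_{b_h})\,\alpha'_\ell .$$

For a $\sigma\times\sigma$ matrix $Z$, consider the sum $\sum_\ell\alpha_\ell^\top Z\alpha'_\ell$. The row index of an entry of $Z$ specifies $\ell$ and one position in each of $Y_{b_1},\dots,Y_{b_{h-1}}$. The column index specifies a row of $Y_{b_{h+1}}$ and one position in each of $Y_{b_{h+2}},\dots,Y_{b_k}$. Thus every monomial with one variable from each of these $k-1$ blocks has its own entry of $Z$ as its coefficient. All other entries multiply padding zeros.

Types assigned to $b_{h+1}$ are treated by the mirror image. For odd $k$, one node per type suffices, because the $h$ blocks on each side of the median form a full tensor product of length $s^{2h}=\sigma$. At unused nodes we make $g=0$.

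Introduce a parameter $\xi_S$ for every transversal $S$ of an assigned type $\beta$. Let $p$ be the element of $S$ in the block to which $\beta$ is assigned. Put $\xi_S$ in the entry of $\operatorname{tile}_\beta(Z_p)$ that corresponds to $x_{S\setminus\{p\}}$. Set all other entries of the $Z_p$ to zero.

Expand $g=g^{(0)}+g^{(1)}+\cdots$ by degree in $\xi$. At each node, $g^{(0)}$ has degree at most $k-1$ in the block variables, and $g^{(1)}$ is homogeneous of degree $k$. The sum of $g^{(1)}$ over all nodes is $\sum_S\xi_Sx_S$. Therefore
$$\sum_{i=1}^q\partial_S\bigl(g^{(0)}+g^{(1)}\bigr)(t_i\mathbf 1)=\xi_S .\tag{2}$$

**Integration.** The total degree of $g^{(0)}+g^{(1)}$ in all features is at most $d$. Since $\mu$ has infinite support, it defines an inner product on polynomials. Hence some polynomial $\omega$ of degree at most $d$ satisfies
$$\int\omega\varphi\,d\mu=\sum_{i=1}^q\varphi(t_i)\qquad\text{whenever }\deg\varphi\le d .$$
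The orthogonal polynomial of degree $d+1$ has all its zeros in $(0,1)$. Adding a multiple of it to $\omega$, we may also assume $\omega(0)\ne0$.

Lift $\omega$ to the last reserved features and put $f=g\,\omega$. Then $\operatorname{rk}f\le w+\sigma=(T+3)\sigma$, and (2) gives
$$I_S(f)=\xi_S+(\text{terms of degree at least two in }\xi).\tag{3}$$
By the inverse function theorem, these entries fill a neighborhood of zero. Scaling $f$ preserves its rank, so they take all real values. This proves (b).

**The entries of order $2h$.** For (c), let $X'$ be the union of the first $K/2$ blocks, and let $X''$ be the union of the others. Introduce a parameter $\eta_U$ for each $2h$-set $U\subseteq X'\cup X''$.

Call the $T\sigma$ coordinates of $M_b$ the *register*. Since $T\sigma\ge\binom{Km/2}{h}$, register coordinates can be named by the $h$-subsets of $X'$ in the first half and by the $h$-subsets of $X''$ in the second half. Add a *prefix state* and a *suffix state* for every set of fewer than $h$ features. This increases $w$ by $2N=o(\sigma)$.

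Replace each factor of $M_b$ by $I+x_p(Z_p+H_p)$, where $Z_p$ still acts only on the register. The matrix $H_p$ has the following transitions. In every row we require $A<\{p\}<B$ for those of $A,B$ that occur.

| Position | Transition | Sizes | Weight |
|---|---|---|---|
| any $p$ | prefix $A$ to prefix $A\cup\{p\}$ | $\#A\le h-2$ | $1$ |
| any $p$ | suffix $\{p\}\cup B$ to suffix $B$ | $\#B\le h-2$ | $1$ |
| $p\in X'$ | prefix $A$ to register $A\cup\{p\}$ | $\#A=h-1$ | $1$ |
| $p\in X'$ | register $A$ to suffix $B$ | $\#A=h,\ \#B=h-1$ | $\eta_{A\cup\{p\}\cup B}$ |
| $p\in X''$ | prefix $A$ to register $B$ | $\#A=h-1,\ \#B=h$ | $\eta_{A\cup\{p\}\cup B}$ |
| $p\in X''$ | register $\{p\}\cup B$ to suffix $B$ | $\#B=h-1$ | $1$ |

Let $C_0$ send $e_1^\top$ to the prefix state $\varnothing$, and let $C_K$ send the suffix state $\varnothing$ to $e_1^\top$. Let $C_{K/2}$ fix the prefix and suffix states and send register $A$ to register $B$ with weight $\eta_{A\cup B}$. All unspecified entries of these three matrices are zero. The other $C_b$ are identities.

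Give prefix $A$ level $|A|$, the register level $h$, and suffix $B$ level $2h-|B|$. The matrices $H_p$ raise the level by one, and the $Z_p$ preserve it. Hence the tiles of $M_b$ are unchanged. Moreover, the part of $M_b$ of degree at most one in $\xi$ has degree at most $k$ in the features. Since $\theta(t_i)=0$, equations (2) and (3) remain valid for every $\eta$.

When the switch variables are zero, $\Pi_b=C_b$. Every path from prefix $\varnothing$ to suffix $\varnothing$ uses exactly $2h$ transitions of the $H_p$. A path that also uses some $Z_p$ therefore reads more than $2h$ variables. Each $2h$-set $U$ is read by exactly one path, which has weight $\eta_U$. This weight is collected in $X'$, at the central switch, or in $X''$, according as $|U\cap X'|$ is greater than, equal to, or less than $h$. Thus
$$I_U(f)=\partial_Uf(\mathbf 0)=\omega(0)\,\eta_U .$$

The map from $(\xi,\eta)$ to the prescribed entries vanishes at zero and has an invertible derivative there. The inverse function theorem and scaling prove (c). ∎

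### A.4 Proof of Lemma 4.7

For a set $S$, let $S^-$ consist of its $h$ smallest elements, and put $S^+=S\setminus S^-$. Given $q$, call the first $q$ and the last $q$ features the *ends*.

**Lemma A.2 (Sharing a bond).** Let $\Lambda$ be a linear functional on $\mathbb R[t]$. Let $\varphi_1,\dots,\varphi_q$ have degree at most $q$ and satisfy $\Lambda(\varphi_a\varphi_b)=\delta_{ab}$. Let $X\subseteq[n]$ avoid the ends, let $j\in\{2h,2h+1\}$, and let $c$ be a function on the $j$-subsets of $X$ that is supported on a family $\mathcal F$.

Partition $\{S^-:S\in\mathcal F\}$ into groups of size at most $q$. Suppose that the following hold at every cut $p$:

- At most $L$ groups contain both a subset of $[p]$ and a set $S^-$ with $S\in\mathcal F$ and $S^+\cap[p]=\varnothing$.
- If $j$ is odd, the sets $S\in\mathcal F$ with $|S\cap[p]|=h+1$ have at most $L'$ distinct parts $S\setminus[p]$. If $j$ is even, put $L'=0$.

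Then there is a game $f$ on $X$ and the ends, homogeneous of degree $j$ in the variables of $X$, such that
$$\Lambda\bigl(\partial_Sf(t\mathbf 1)\bigr)=c(S)\quad\text{for all }S\in\tbinom Xj,\qquad\operatorname{rk}f\le L+qL'+2qN .$$

*Proof.* Label the members $A$ of each group $\Gamma$ by distinct numbers $\ell(A)\in[q]$. Lift the $\varphi_a$ to the left end $y$ and to the right end $z$, and put
$$f=\sum_\Gamma\ \sum_{A\in\Gamma}\ \sum_{\substack{S\in\mathcal F\\ S^-\in\Gamma,\ A<S^+}}c(S)\,\varphi_{\ell(A)}(y)\,x_A\,x_{S^+}\,\varphi_{\ell(S^-)}(z).$$
For a $j$-set $U\subseteq X$, the derivative $\partial_U$ retains the terms with $A=U^-$ and $S^+=U^+$. Applying $\Lambda$ then retains only $S=U$, which gives $c(U)$.

A cut inside an end has rank at most $q$. At any other cut $p$, classify the terms by the number of their $X$-variables on each side.

- The terms with fewer than $h$ on the left have at most $qN$ distinct left factors. The same bound holds on the right.
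- For odd $j$, the terms with exactly $h+1$ on the left have at most $qL'$ distinct right factors.
- The remaining terms have $A\subseteq[p]$ and $S^+\cap[p]=\varnothing$, so the condition $A<S^+$ is automatic. For each group they sum to a single product, and this product is nonzero for at most $L$ groups. ∎

Suppose that $\mu$ has infinite support. Apply the lemma with $\Lambda=\int\cdot\,d\mu$, $j=2h$, $q=\lceil\sqrt n\,\rceil$ and $L\le n^h/q+1$. Correct the sets that meet the ends by a homogeneous polynomial, using Lemma 3.1(a). This proves the following statement.

$(\ast)$ The integrals $\int\partial_Uf(t\mathbf 1)\,d\mu$ for $|U|=2h$ can be prescribed arbitrarily at rank $O(n^{h-1/2})$.

**Lemma A.3 (Few features).** For STII with $k=2h+1$, let $c$ be a prescription of the order-$k$ entries. Suppose that $c$ is supported on sets that meet a given set of at most $n^{1/4}$ features. Then $c$ is attained at rank $O(n^{h-1/4})$.

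*Proof.* Put $q=\lceil n^{1/4}\rceil$. Let $W$ be the given set together with the ends, and let $X=[n]\setminus W$. Integration by parts gives
$$\Lambda(\varphi):=\int\varphi'\,d\mu=-k\varphi(0)+k(k-1)\int_0^1\varphi(t)(1-t)^{k-2}dt .$$
Thus $\Lambda(\varphi\psi)$ is an inner product on the span of $t,\dots,t^q$.

Apply Lemma A.2 with this functional, $j=2h$, and the target $U\mapsto\sum_{i\in W}c(U\cup\{i\})$. The resulting game $f$ has rank $O(n^{h-1/4})$. Its order-$k$ entries inside $X$ vanish, because it has degree $2h$ in those variables. By the chain rule,
$$\sum_{i\in W}I_{U\cup\{i\}}(f)=\Lambda\bigl(\partial_Uf(t\mathbf 1)\bigr)\qquad\text{for }U\in\tbinom X{2h}.$$
After subtracting the entries of $f$, we may therefore assume that $\sum_{i\in W}c(U\cup\{i\})=0$ for all such $U$.

Fix $i_0\in W$. For every other $i\in W$, statement $(\ast)$ gives a game $g_i$ on $X$ with $\int\partial_Ug_i(t\mathbf 1)\,d\mu=c(U\cup\{i\})$. Consider
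$$\sum_{i\in W\setminus\{i_0\}}(x_i-x_{i_0})\,g_i .$$
Its entries inside $X$ vanish, because $x_i-x_{i_0}$ is zero on the diagonal. It agrees with $c$ on all $k$-sets with exactly one element of $W$. Its rank is $O(|W|n^{h-1/2})$.

Finally, Lemma 3.1(a) corrects the sets with at least two elements of $W$, at rank $2|W|^2N=O(n^{h-1/2})$. ∎

We now prove Lemma 4.7. In both cases we apply Lemma A.2 with $\Lambda=\int\cdot\,d\mu$, with $j=k$, and with $X$ the complement of the ends. Reversing the feature order preserves both rank and index, so the mirror image of that lemma is also available.

**Even $k$.** Put $q=\lceil\sqrt{n/K}\,\rceil$. Split the non-transversals inside $X$ among three families.

1. The half $S^-$ meets $W_0$ or has two elements in one block. There are $O(n^h/K)$ such halves, so we can take $L=O(n^h/(Kq))$.
2. The half $S^+$ has the same property. This is the mirror image of the first family.
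3. The two middle elements share a block. Group lower halves together only when their maxima lie in the same block. A group counted by $L$ then belongs to a block containing both $p$ and $p+1$. Hence we can take $L\le mn^{h-1}/q+1$.

Each family costs rank $O(K^{-1/2}n^{h-1/2})$. Correcting the sets that meet the ends costs at most $4qN$, which has the same order.

**Odd $k$.** Put $q=\lceil\sqrt K\,\rceil$. Consider the sets in which two of the $h+1$ largest elements share a block. We can take $L\le n^h/q+1$. If such a set has $|S\cap[p]|=h+1$, then $S\setminus[p]$ either has two elements in one block or has its minimum in the block containing $p$. Hence $L'=O(n^h/K)$, and the rank is $O(K^{-1/2}n^h)$.

The mirror image handles every other set with two elements in one block. The remaining errors lie on sets that meet $W_0$ or the ends. These are $O_K(1)$ features, so Lemma A.3 removes the errors at rank $o(n^h)$. ∎

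### A.5 Proof of Lemma 4.8

We first show that, for every finite union of closed intervals $\Omega$, some interval $J$ has $|J|=|\Omega|$ and $V(J)\ge V(\Omega)$.

Let $(u,v)$ be a gap between consecutive components of $\Omega$, and let $z$ be the point of $[u,v]$ closest to $1/2$. Translate everything left of the gap to the right by $z-u$. Translate everything right of the gap to the left by $v-z$.

For a pair $x<y$ separated by the gap, $x(1-y)$ does not decrease. If the left part moves at all, it stays in $[0,1/2]$, and for a pair inside it
$$\frac d{d\tau}(x+\tau)(1-y-\tau)=1-(x+\tau)-(y+\tau)\ge0 .$$
The right part is symmetric. Thus $V$ does not decrease, and the number of components falls. Repeating this step gives $J$.

Now take $B\subseteq[K]$ and put $\Omega=\bigcup_{i\in B}[(i-1)/K,i/K]$. The number of types with both middle elements in $B$ is
$$\sum_{\substack{i<j\\ i,j\in B}}\binom{i-1}{h-1}\binom{K-j}{h-1}\le K^kV(\Omega)\le K^k\Bigl(\Delta(\rho)+\rho^2\frac{|B|}K\Bigr)\le\Delta(\rho)K^k+T^2|B| .$$
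The first inequality holds because $x\ge(i-1)/K$ and $1-y\ge(K-j)/K$ on the cell of $(i,j)$.

Join each type to $T^2$ copies of each of its middle elements. By the deficiency form of Hall's theorem, the number of types missed by a maximum matching is the largest amount by which a set of types outnumbers its neighbors. The display bounds this amount by $\Delta(\rho)K^k$. ∎

### A.6 Proof of Theorem 4.2

(a) Fix $J=[a,b]$ with $a<b$. Apply Lemma 4.5 with $p=\lfloor an\rfloor$ and $p'=\lfloor bn\rfloor$. The number of entries concerned is
$$\sum_{p<i<j\le p'}\binom{i-1}{h-1}\binom{n-j}{h-1}=(V(J)+o(1))\,n^k .$$
Since $(n+1)Nr=O(n^{k-1/2})$, at most $(\rho^2|J|+o(1))n^k$ of them are independent. Adding the number of all other entries and optimizing over $J$ gives
$$D(n,r)\le\bigl(1/k!-\Delta(\rho)+o(1)\bigr)n^k .$$
If $\rho<c_k$, then $\Delta(\rho)>0$. Hence $r_{\rm ind}\ge(c_k-o(1))n^{(k-1)/2}$.

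For the reverse bound on $D$, take $0<\rho'<\rho$ and $T=\lceil\rho'K^{(k-1)/2}\rceil$. Lemmas 4.6 and 4.8 provide at least $\bigl(\binom Kk-\Delta(\rho')K^k\bigr)m^k$ freely prescribable entries at rank at most
$$\bigl(\rho'+4K^{-(k-1)/2}+o(1)\bigr)n^{(k-1)/2}.$$
This rank is at most $r$ for large $K$ and $n$. Letting $n\to\infty$, then $K\to\infty$, and then $\rho'\to\rho$ proves the formula for $D$.

To bound $r_{\rm all}$, use the same construction with $\rho'=c_k$. Since $\Delta(c_k)=0$, all types are assigned, and we can match any table on all transversals. Lemma 4.7 corrects the other entries of order $k$. By triangularity, a polynomial of degree at most $2h-1$ corrects all lower orders, at rank at most $2N$. The total rank is at most
$$\bigl(c_k+O(K^{-1/2})+o(1)\bigr)n^{(k-1)/2},$$
and $K$ is arbitrary.

(b) Let $\mu$ have $a$ atoms. Consider the matrix $(I_{A\cup B})$, where $A$ and $B$ range over the $h$-sets on the two sides of the cut $\lfloor n/2\rfloor$. Each atom contributes a matrix of rank at most $r$. If $ar<\binom{\lfloor n/2\rfloor}h$, a maximal minor vanishes identically, so the entries are dependent. Hence $r_{\rm ind}\ge\binom{\lfloor n/2\rfloor}h/a$.

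Conversely, triangularity realizes every table by a polynomial of degree at most $2h$. Its rank is $O(n^h)$ by the argument of Lemma 3.1(a). ∎

### A.7 Proof of Theorem 4.1

Even $k$ is covered by Theorem 4.2(a). Let $k=2h+1$.

The STII entries of order $2h$ are coefficients of $f$. The matrix $(I_{A\cup B})$ over $h$-sets on the two sides of the central cut therefore has rank at most $r$. Its entries are distinct entries of the table, so
$$r_{\rm ind}\ge\binom{\lfloor n/2\rfloor}h=(c_k-o(1))\,n^h .$$

For the upper bound, take $K$ even and $T=\lceil(K/2)^h/h!\rceil$. Assign every type to its median. The element $b$ receives $\binom{b-1}h\binom{K-b}h\le T^2$ types. Given a table, we add three games.

1. Lemma 4.6 matches all transversals and all $2h$-sets disjoint from $W_0$, at rank at most $(c_k+4K^{-h}+o(1))n^h$.
2. Lemma 4.7 corrects the other entries of order $k$. Delete the monomials of degree below $k$ from this correction. Its order-$k$ entries are unchanged, and its lower-order entries become zero. By Lemma 3.1(b), its rank is still $O(K^{-1/2}n^h)$.
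3. Lemma 3.1(a) corrects the $2h$-sets that meet $W_0$, and then all lower orders, at rank $O_K(n^{h-1})$.

Let $n\to\infty$ and then $K\to\infty$. ∎

### A.8 Proofs of Corollary 4.3 and Proposition 4.4

*Corollary 4.3.* The upper bound follows by counting entries and parameters.

For the lower bound, choose $C$ such that $r_{\rm all}(m)\le Cm^{(k-1)/2}$ for all $m\ge k$. Let $m\in[k,n]$ be the largest integer with $Cm^{(k-1)/2}+2\le r$. Place an arbitrary table on each of $\lfloor n/m\rfloor$ disjoint intervals of length $m$, and add the corresponding games. Each cut splits at most one interval, so the sum has rank at most $r$. An order-$k$ entry inside an interval depends only on that interval's game. Therefore
$$D(n,r)\ge\lfloor n/m\rfloor\binom mk=\Omega(\min\{nr^2,n^k\}).$$
If no such $m$ exists, then $r=O(1)$. In that case the rank-one games $\prod_i(1+a_ix_i)$ have $n$ independent singleton entries. ∎

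*Proposition 4.4.* We use [14, Theorem 6.2.1]: for $M\ge P\ge2$, any $M$ real polynomials of degree at most $d$ in $P$ variables have at most $(50dM/P)^P$ sign patterns.

Let $r$ be the integer part of the rank bound. Here $M=\binom nk$, $d=n+2$ and $P=2nr^2+2r$, and $P\le M$ for large $n$. Over all feature orders there are therefore $\exp(O(nr^2\log n))=\exp(O(c^2n^k))$ patterns.

By Hoeffding's inequality, a fixed pattern agrees with the random signs on a fraction $\frac12+\gamma$ of the sets with probability at most $\exp(-2\gamma^2M)$. A union bound completes the proof for sufficiently small $c$. ∎
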